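# The dataset size needed to learn a concentrated analytic model, and a diffusion-maps generator that attains it

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic learning on manifolds (PLoM) aims to generate, from a small dataset, new realizations of a random vector whose probability measure is concentrated near an unknown set. This paper determines how small the dataset can be for analytic models in a fixed dimension $\nu\ge2$. The random vector is $X=F(\sigma_1\Xi_1,\dots,\sigma_\nu\Xi_\nu)$. Here $F$ is an unknown analytic embedding subject to fixed bounds, $\Xi$ has a fixed unknown density on a cube, bounded and almost everywhere continuous, and the unknown scales $1=\sigma_1\ge\dots\ge\sigma_\nu>0$ are arbitrary. It is proven that, for each fixed accuracy in total variation, the number of realizations needed in the worst case over $F$ has the exact order
$$N_*=\prod_{i=1}^\nu\frac{\log(e/\sigma_\nu)}{\log(e/\sigma_i)} .$$
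For a layer of thickness $\sigma$ around a $d$-dimensional manifold, $N_*=\log^d(e/\sigma)$. This order is attained by an explicit mixture of polynomial chaos expansions, built from the reduced-order diffusion-maps basis and different from the original PLoM generator. The main step shows that this basis locally straightens the measure and normalizes all of its scales at once.

## 1. Introduction

PLoM was introduced by Soize and Ghanem [1] to enlarge small datasets produced by expensive computational models. Such data lie close to a curved set, and a kernel density estimate scatters new points away from it. PLoM limits the scattering by projecting its generator on a reduced-order diffusion-maps basis [6]. The analysis in [2] keeps the number $N$ of data points fixed. It bounds a mean-square distance between generated and initial datasets, under a hypothesis checked numerically, and leaves aside convergence in $N$. Later variants partition the variables [3], change the kernel [4], or sample in diffusion coordinates [5].

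The question behind this program is whether a highly concentrated measure can be learned from few points, and from how few. We measure success in total variation. In this distance a generator fails if it scatters, and it also fails if it copies the data.

The closest statistical result known to us is that of Berenfeld, Rosa and Rousseau [7]. They estimate a density in a tube of thickness $\sigma$ around an unknown $d$-dimensional manifold of finite smoothness, and their bound tends to zero only if $N\gg\sigma^{-d}$. For data lying on a manifold of finite smoothness, optimal polynomial rates are known in the Hausdorff and Wasserstein distances [8, 9]. For analytic models, metric entropy [10, 11] leads one to expect that an exhaustive search over a net succeeds with some polylogarithmic $N$. We obtain the exact order, for an arbitrary family of scales, with a generator given by formulas.

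Several ideas are borrowed. Kernels adapted to tangent spaces appear in [12]. The kernel $\Gamma$ of Section 3 is a regularized Christoffel–Darboux kernel, whose diagonal is studied in [13, 14], and its mixed derivatives define a metric of Bergman type. Bi-Lipschitz charts made of Laplace eigenfunctions were constructed in [15]. Sampling by solving a projected equation with a Gaussian right-hand side is the principle of [16].

### 1.1. Framework and objective

In the supervised framework of [2], one observes $X=(f(W,U),W)$, where $W$ is a control parameter and $U$ is an uncontrolled one. Concentration occurs when some parameters vary much less than others. We therefore take $X$ to be an analytic image of a vector whose components have sizes $\sigma_1,\dots,\sigma_\nu$. No gap between these sizes is assumed, so there need not be an intrinsic dimension. The generator is not told which components of $X$ are inputs.

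The dimension $\nu$, the bounds on $F$, and the density of $\Xi$ are fixed, and constants depend on them. The results are uniform in $F$ and in the scales.

### 1.2. Organization of the paper and main results

Section 2 defines the model and $N_*$, and Section 3 constructs the generator. Section 4 proves a sampling inequality for polynomials that needs no logarithmic oversampling. In Section 5, Theorem 1 shows that the diffusion-maps basis normalizes the measure. In Section 6, Theorem 2 proves convergence in total variation, and Theorem 3 shows that $N/N_*\to\infty$ suffices when all parameters are selected from the data. In Section 7, Theorem 4 shows that every method fails for some $F$ when $N/N_*$ is small.

## Notations

$|\cdot|$: Euclidean norm on $\mathbb R^\nu$ or $\mathbb C^\nu$.

$I=[-1,1]^\nu$: reference cube.

$[K],[M]$: matrices.

$d_{TV}(\mu,\mu')=\sup_S|\mu(S)-\mu'(S)|$: total variation distance.

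$\varphi_{[C]}$: centered Gaussian density with covariance $[C]$.

$E$: mathematical expectation.

$c,C$: positive constants that may change from line to line.

## 2. Concentrated probability measures and their critical dataset size

**Definition 1 (Class of models).** For $\nu\ge2$ and $B\ge4\sqrt\nu$, let $\mathcal F_B$ be the set of maps $F$ with values in $\mathbb C^\nu$ that are holomorphic and bounded by $B$ on the complex $1/B$-neighborhood of $[-2,2]^\nu$, are real at real points, and satisfy
$$|F(t)-F(t')|\ge|t-t'|/B,\qquad t,t'\in[-2,2]^\nu .$$

Every analytic embedding of a neighborhood of this cube into $\mathbb R^\nu$ belongs to some $\mathcal F_B$.

**Hypothesis 1 (Initial dataset).** The vector $\Xi$ has a density $p$ on $I$ that is bounded and almost everywhere continuous. For some $F\in\mathcal F_B$ and some $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_\nu)$ with $1=\sigma_1\ge\dots\ge\sigma_\nu>0$, the measure $\mu$ is the law of $F(\Sigma\Xi)$. The data are $x^j=F(\Sigma\xi^j)$, where $\xi^1,\dots,\xi^N$ are unobserved independent copies of $\Xi$.

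**Definition 2 (Critical size).** Put $\ell_i=\log(e/\sigma_i)$ and $N_*=\prod_{i=1}^\nu(\ell_\nu/\ell_i)$.

**Remark 1 (Examples).** One always has $\ell_\nu\le N_*\le\ell_\nu^{\nu-1}$. If $d$ scales equal $1$ and the others equal $\sigma$, then $N_*=\log^d(e/\sigma)$. For the scales $(1,e^{-\sqrt{\log(1/\sigma)}},\sigma)$, the order of $N_*$ is $\log^{3/2}(e/\sigma)$.

## 3. Construction of the generator

The construction has three parameters: an integer $L\ge1$ and two numbers $r,s\in(0,1]$. We put
$$\varepsilon=r^2/L,\qquad \delta=e^{-L}.$$

### 3.1. Reduced-order diffusion-maps basis and its kernel

Let $k(x,y)=k_y(x)=\exp(-|x-y|^2/4\varepsilon)$, $[K]_{jl}=k(x^j,x^l)$, $b_j=\sum_l[K]_{jl}$, and $[b]=\mathrm{diag}(b_j)$. As in [2], the diffusion-maps basis solves
$$[K]\psi^\alpha=\lambda_\alpha[b]\psi^\alpha,\qquad\langle[b]\psi^\alpha,\psi^\beta\rangle=\delta_{\alpha\beta},\qquad 1=\lambda_1\ge\dots\ge\lambda_N>0 .$$

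**Definition 3 (Kernel $\Gamma$).** The reduced order $m$ is the number of eigenvalues larger than $\delta$. With $e_\alpha=\lambda_\alpha^{-1/2}\sum_j\psi^\alpha_jk_{x^j}$, put
$$\Gamma(x,y)=\sum_{\alpha\le m}\frac{e_\alpha(x)e_\alpha(y)}{\lambda_\alpha}+\frac1\delta\Big(k(x,y)-\sum_{\alpha\le m}e_\alpha(x)e_\alpha(y)\Big).$$

At $(x^j,x^l)$, the first sum equals $b_jb_l\sum_{\alpha\le m}\psi_j^\alpha\psi_l^\alpha$. All retained modes thus have the same weight, as in the projector used in [2]. The second term penalizes what the reduced basis does not represent.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. The operator $T=\sum_jb_j^{-1}k_{x^j}\otimes k_{x^j}$ has the orthonormal eigenvectors $e_\alpha$, with eigenvalues $\lambda_\alpha$, and vanishes on their orthogonal complement. Let $T_\delta=\max(T,\delta)$ in the spectral sense, and put
$$\Phi(x)=T_\delta^{-1/2}k_x,\qquad\|h\|_*=\|T_\delta^{1/2}h\| .$$
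Then $\Gamma(x,y)=\langle\Phi(x),\Phi(y)\rangle$ and $h(x)=\langle\Phi(x),T_\delta^{1/2}h\rangle$. Moreover,
$$\max\Big\{\sum_j\frac{h(x^j)^2}{b_j},\ \delta\|h\|^2\Big\}\le\|h\|_*^2\le\sum_j\frac{h(x^j)^2}{b_j}+\delta\|h\|^2.\tag{1}$$

For any $x_0$, the functions $k_{x_0}(x)(x-x_0)^a/\sqrt{(2\varepsilon)^{|a|_1}a!}$, $a\in\mathbb N^\nu$, form an orthonormal basis of $\mathcal H$ [17]. Hence each $h\in\mathcal H$ is entire and, for $w\in\mathbb C^\nu$ and every real polynomial $q$,
$$|h(w)|\le\|h\|\,e^{|\mathrm{Im}\,w|^2/2\varepsilon},\qquad\|qk_{x_0}\|^2=\pi^{-\nu}\!\int_{\mathbb C^\nu}|q(x_0+\sqrt{2\varepsilon}\,w)|^2e^{-|w|^2}dw.\tag{2}$$

### 3.2. Learned probability measure

**Definition 4 (Generator).** For each $j$, define $\chi_j:\mathbb R^\nu\to\mathbb R^\nu$ by
$$\chi_j(x)=\frac{\nabla_y\{\Gamma(x,y)-\Gamma(x^j,y)\}\big|_{y=x^j}}{\Gamma(x^j,x^j)}=\frac{d\Phi(x^j)^*\,(\Phi(x)-\Phi(x^j))}{\|\Phi(x^j)\|^2}.$$
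The matrix $[M_j]=d\chi_j(x^j)$ is symmetric positive definite, since $d\Phi$ is injective. Let $R_j$ be the Taylor polynomial of degree $L$, at $0$, of the local inverse of $\chi_j$ near $x^j$. The learned measure $\widehat\mu_{L,r,s}$ is the law, given the data, of
$$R_J\big(s[M_J]^{1/2}Z\big),$$
where $J$ is uniform on $\{1,\dots,N\}$ and $Z$ is an independent standard Gaussian vector.

Each $R_j$ is a polynomial map whose Jacobian is not identically zero. The learned measure therefore has a density $\widehat p$. We use the version given by the change-of-variables formula, summed over all regular preimages.

**Remark 2 (Cost).** Once $\Gamma$ and the $[M_j]^{1/2}$ are known, a realization is obtained by solving $\chi_J(x(t))=t\,s[M_J]^{1/2}Z$ as a power series in $t$ up to order $L$, and setting $t=1$. The coefficients are found one after another by linear solves with $[M_J]$. The number of arithmetic operations and exponentials is polynomial in $N$, $\nu$ and $L$.

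## 4. Polynomial inequalities

### 4.1. Classical results

**(a) Bernstein's inequality.** If $P$ has degree at most $d_i$ in the $i$th variable, then
$$|P(w)|\le\max_I|P|\,\exp\Big(\sum_id_ig(w_i)\Big),\qquad w\in\mathbb C^\nu,$$
where $g(w)=\log|w+\sqrt{w^2-1}|\ge0$. We have $e^{g(w)}\le1+2|w|$, and $e^{g}\le8$ on $[-4,4]$. Also, $g(t+w)\le C|w|$ for $t\in[-\frac12,\frac12]$ and $w\in\mathbb C$.

**(b) Remez inequality [18].** Let $P$ have total degree at most $d$, and let $\mathcal B$ be a box of dimension at most $\nu$. For $0<\vartheta<1$, the subset of $\mathcal B$ where $|P|<(\vartheta/4\nu)^d\max_{\mathcal B}|P|$ has relative volume at most $\vartheta$.

**(c) Vapnik–Chervonenkis inequality [19].** Take a class of sets of VC dimension at most $v$, and $M\ge v$ independent points with a common law. Except with probability $8(eM/v)^ve^{-M/512}$, every set has empirical frequency within $1/4$ of its probability. If $P$ ranges over a linear space of dimension $q$ and $t$ over $\mathbb R$, the sets $\{|P|\ge t\}$ have VC dimension at most $Cq$.

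**(d) Cauchy estimates and local inversion.** Let $G$ be holomorphic and bounded by $M$ on the ball of radius $a$ centered at $0$, for any complex norm. Its homogeneous part of degree $d$ is bounded by $Mt^d$ on the ball of radius $ta$. Suppose also that $G$ takes values in $\mathbb C^\nu$ and that $\|dG(0)^{-1}\|\le M$. Then its local inverse is holomorphic on a ball about $G(0)$ of radius $c(a,M,\nu)$, takes values in the original ball, and is real at real points if $G$ is.

For $n\ge1$, let $d$ be the largest odd integer not exceeding $n$, and put $S_n(t)=\sin(d\arcsin t)/(d\,t)$. This is a polynomial of degree less than $n$, and
$$S_n(0)=1,\qquad|S_n(t)|\le\min\{1,\,4/(1+n|t|)\}\quad\text{on }[-1,1].\tag{3}$$

### 4.2. A sampling inequality without logarithmic oversampling

A random sample leaves holes, and removing all of them costs a logarithmic factor in $N$. The next proposition avoids this factor by using the fact that large holes occur only far from a given point.

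**Proposition 1 (Local sampling inequality).** Fix $D\ge1$ and $c_0>0$. Let $n_1,\dots,n_\nu\ge4$ and $\kappa=N/\prod_in_i$, and write $z(u)=(n_iu_i)_i$. Let $u^1,\dots,u^N$ be independent, with a common law that dominates $c_0$ times Lebesgue measure on $I$. With probability tending to $1$ as $\kappa\to\infty$, uniformly in the $n_i$, every real polynomial $P$ of degree at most $Dn_i$ in $u_i$ satisfies
$$\sup_{u\in\mathbb C^\nu,\ |z(u)|\le c}|P(u)|^2\le\frac C\kappa\sum_{j:\,u^j\in I}\frac{P(u^j)^2}{(1+|z(u^j)|)^{2\nu}} .\tag{4}$$
The constants depend only on $\nu$, $D$ and $c_0$.

*Proof.* By discarding points at random, we may assume that each point is retained with probability $2^\nu c_0$ and is then uniform on $I$. Let $P\ne0$.

(i) *Localization.* Put $d_i=\lceil(D+\nu+1)n_i\rceil$ and
$$G(u)=P(u)\prod_iS_{n_i}(u_i)^{\nu+1}(1-u_i^2)^{10d_i},\qquad\varsigma=\max_I|G| .$$
By (3),
$$|G(u)|\le C|P(u)|\,(1+|z(u)|)^{-\nu-1}\quad\text{on }I.\tag{5}$$

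The maximum $\varsigma$ is attained in $[-\frac12,\frac12]^\nu$. To see this, fix all variables except $u_i=t$ and write $G=q(t)(1-t^2)^{10d_i}$, with $\deg q\le d_i$. On $[-\frac14,\frac14]$ we have $|q|\le\varsigma(16/15)^{10d_i}$. By (a), the bound on $[-1,1]$ is at most $8^{d_i}$ times larger. For $\frac12<|t|\le1$, this gives $|G|\le\varsigma\,(8(4/5)^{10})^{d_i}<\varsigma$.

From now on, regard $G$ as a function of $z$. Consider the points $\iota\in\mathbb Z^\nu$ with $|\iota_i|\le n_i/2$ for all $i$. By (a), there is $C_1=C_1(\nu,D)$ such that
$$|G(\iota+w)|\le\varsigma\,e^{C_1|w|_\infty},\qquad w\in\mathbb C^\nu.\tag{6}$$
By (a) and (d), $|S_n(w)|\ge1/2$ for $|w|\le c/n$. Thus $|G|\ge c|P|$ on a complex ball $|z|\le c$, and (6) with $\iota=0$ bounds the left-hand side of (4) by $C\varsigma^2$.

(ii) *A good event.* Put $A=64\nu e^{C_1}$. For each $\iota$, define
$$\varrho=1+\kappa^{-1/2}\log(1+|\iota|),\qquad\varrho_i=\min(\varrho,n_i/4),\qquad\mathcal B_\iota=\prod_i[\iota_i-\varrho_i,\iota_i+\varrho_i].$$
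This box lies in $z(I)$. Since $\varrho\le C\max_in_i$ and each $\varrho_i\ge1$, the product $V=\prod_i\varrho_i$ is at least $c\varrho$.

Let $\mathcal P_\iota$ be the space of polynomials of total degree at most $A\varrho$ and of degree at most $21d_i$ in $z_i$. Its dimension is at most $CV$. Except with probability $e^{-c\kappa V}$, the box contains at least $c\kappa V$ retained points. Condition on their number and apply (c), together with (b) for $\vartheta=1/2$. For large $\kappa$, we obtain:

$(*)$ for every $\Pi\in\mathcal P_\iota$, at least $c\kappa$ sample points in $\mathcal B_\iota$ satisfy $|\Pi|\ge(8\nu)^{-A\varrho}\max_{\mathcal B_\iota}|\Pi|$,

except with probability
$$Ce^{-c\kappa V}\le Ce^{-c\kappa}(1+|\iota|)^{-c\sqrt\kappa}.$$
The sum of these probabilities over $\mathbb Z^\nu$ tends to $0$. Assume that $(*)$ holds for every $\iota$.

(iii) *Conclusion.* Round a maximizer of $|G|$ toward the origin to obtain $\iota$. The maximizer then lies in $\mathcal B_\iota$. Let $\Pi\in\mathcal P_\iota$ be the Taylor polynomial of $G$ at $\iota$ of total degree $\lfloor A\varrho\rfloor$. By (6) and (d), used on the polydisc of radius $A\varrho$,
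$$\max_{\mathcal B_\iota}|G-\Pi|\le2\varsigma(e^{C_1}/A)^{A\varrho}\le\tfrac14\varsigma(8\nu)^{-A\varrho}.$$
Hence $\max_{\mathcal B_\iota}|\Pi|\ge3\varsigma/4$. For large $\kappa$, the points given by $(*)$ satisfy
$$|G|\ge\tfrac12\varsigma(8\nu)^{-A\varrho}\ge c\,\varsigma\,(1+|\iota|)^{-1}.$$
They also satisfy $|z-\iota|\le\sqrt\nu+|\iota|/2$, so that $1+|z|\ge c(1+|\iota|)$. By (5), each of them contributes at least $c\varsigma^2$ to the sum in (4). There are at least $c\kappa$ of them. ∎

## 5. Normalization of the measure by the diffusion-maps basis

By (d), there is $\rho_1=\rho_1(\nu,B)\le1$ with the following property. For $F\in\mathcal F_B$ and $t_0\in I$, the local inverse $F^{-1}$ is holomorphic on the complex ball of radius $\rho_1$ about $F(t_0)$, with values within $1/B$ of $t_0$. By injectivity, $F^{-1}(x^j)=\Sigma\xi^j$ for each data point in this ball.

**Hypothesis 2 (Regime of the parameters).** The quantities $\nu$, $B$, $p$ and $r\le\rho_1/11$ are fixed. Put
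$$n_i=L/\ell_i,\qquad\kappa=N\Big/\prod_in_i .$$
Limits are taken along an arbitrary sequence of $(F,\Sigma,N,L,s)$ satisfying Hypothesis 1 and
$$L/\ell_\nu\to\infty,\qquad s\to0,\qquad\kappa s^\nu\to\infty .$$

In particular $L$, $\kappa$ and all the $n_i$ tend to infinity. The inequalities below hold far enough along the sequence. Since $\sigma\log(e/\sigma)\le1$ on $(0,1]$,
$$\sigma_i/n_i\le1/L\le\sqrt\varepsilon,\qquad\prod_in_i\le L^\nu.\tag{7}$$

### 5.1. Reduction to polynomials

**Lemma 1 (Polynomial approximation).** There are $\rho_0\in(0,1)$ and $D$, depending only on $\nu$, $B$ and $r$, with the following property. Let $\xi^0\in I$ and $\|h\|\le e^{L/2}$. There is a real polynomial $P_h$, linear in $h$ and of degree at most $Dn_i$ in $\xi_i$, such that
$$|h(F(\Sigma\xi))-P_h(\xi)|\le2^\nu e^{-L}\quad\text{for }\xi\in\mathbb C^\nu,\ |\xi-\xi^0|_\infty\le\rho_0 .$$

*Proof.* Put $\rho=1/(B\sqrt\nu)$ and $C_0=\frac12+B^2/2r^2$. By (2), $|h(F(\Sigma\xi))|\le e^{C_0L}$ on the polydisc $|\xi_i-\xi_i^0|<\rho/\sigma_i$. On the polydisc of radius $\rho_0=\rho e^{-2}$, the Taylor term of index $a$ is therefore at most
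$$e^{C_0L}\prod_i(\sigma_ie^{-2})^{a_i}=\exp\Big(C_0L-\sum_i\ell_ia_i\Big)\,e^{-|a|_1}.$$
Keep the terms with $\sum_i\ell_ia_i\le DL$, where $D=C_0+1$, and sum the bounds on the others. ∎

**Corollary 1 (Size of the reduced basis).** Under Hypothesis 2, $m\le C\prod_in_i=o(N)$.

*Proof.* Cover $I$ by a fixed number of cubes of half-side $\rho_0$. The $h$ for which all the corresponding $P_h$ vanish form a subspace of codimension at most $C\prod_in_i$. The data points in a cell of diameter $\sqrt\varepsilon$ contribute at most $e^{1/4}$ to $\sum_j1/b_j$, so this sum is at most $CL^{\nu/2}$. For $h$ in the subspace with $\|h\|=e^{L/2}$, we get
$$\langle h,Th\rangle\le CL^{\nu/2}e^{-2L}\le\delta\|h\|^2.$$
The min-max principle gives the result. ∎

### 5.2. Two-sided estimate

Fix an interior point $\xi^0$ of $I$ at which $p$ is continuous and positive. Constants may now depend on $\xi^0$. Put
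$$z_i=n_i(\xi_i-\xi^0_i),\qquad x(z)=F(\Sigma\xi),\qquad x_0=x(0),$$
and let $z^j$ be the coordinates of $\xi^j$. Define
$$N_0=N\prod_i\min(1,\sqrt\varepsilon/\sigma_i),\qquad\Lambda^2=N_0/\kappa,\qquad\Psi(z)=\Phi(x(z))/\Lambda .$$
By (7), $1\le\Lambda^2\le L^\nu$.

**Theorem 1 (All scales are normalized).** Under Hypothesis 2, with probability tending to $1$:

1. $\Psi$ extends holomorphically to a complex ball $|z|\le c$, on which $\|\Psi\|\le C$.
2. $\|\Psi(0)\|\ge c$, and $\|d\Psi(0)u\|\ge c|u|$ for all $u\in\mathbb R^\nu$.

The constants do not depend on $F$, $\Sigma$, $N$ or $L$.

Thus $\Phi$, which is computed from the data alone, is up to the factor $\Lambda$ a bi-Lipschitz function of the unknown coordinates $z$ near $0$.

*Proof.* (i) *The weights $b_j$.* Put $t_j=|x^j-x_0|/\sqrt\varepsilon$. With probability tending to $1$,
$$\#\{j:t_j\le1\}\ge cN_0,\qquad\sum_j(1+t_j)^{-2\nu}\le CN_0,\qquad\sum_j\prod_i(1+|z_i^j|)^{-2}\le C\kappa.\tag{8}$$
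Indeed, the expectations satisfy these bounds. For the first, $F$ is Lipschitz and $p$ is bounded below near $\xi^0$. For the other two, $p$ is bounded and $t_j\ge\sigma_i|\xi_i^j-\xi_i^0|/(B\sqrt\varepsilon)$ for each $i$. Each quantity is a sum of independent variables in $[0,1]$, and $N_0\ge\kappa\to\infty$. Chebyshev's inequality then gives (8).

The first bound in (8) yields $b_j\ge cN_0e^{-(t_j+1)^2/4}$. The second, with $1+t_l\le(1+t_j)(1+|x^j-x^l|/\sqrt\varepsilon)$, yields $b_j\le CN_0(1+t_j)^{2\nu}$. By (7), $t_j\le C|z^j|$. Therefore
$$\frac{k(x_0,x^j)^2}{b_j}\le\frac{C}{N_0}e^{-t_j^2/8},\qquad b_j\le CN_0(1+|z^j|)^{2\nu}.\tag{9}$$

(ii) *Upper estimate.* Choose $\rho_2\le\rho_0$ such that $p\ge p(\xi^0)/2$ on $\xi^0+\rho_2I$. We apply Proposition 1 in the variable $u=(\xi-\xi^0)/\rho_2$.

Let $\|h\|_*\le1$. By (1), $\|h\|\le e^{L/2}$, so Lemma 1 applies. Using (4) for $P_h$, and then (9), (8) and (1), we obtain
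$$\sup_{|z|\le c}|h(x(z))|^2\le C+\frac C\kappa\sum_j\frac{h(x^j)^2+1}{(1+|z^j|)^{2\nu}}\le C+\frac{CN_0}\kappa\sum_j\frac{h(x^j)^2}{b_j}\le C\Lambda^2 .$$
For a unit vector $v\in\mathcal H$, the function $h=T_\delta^{-1/2}v$ satisfies $\|h\|_*=1$ and $\langle\Psi(z),v\rangle=h(x(z))/\Lambda$. This proves assertion 1.

(iii) *Test functions.* Put $\theta=1/(32\nu)$ and
$$P_0(u)=\prod_iS_{\theta n_i}(u_i/2)^2,\qquad P_i(u)=n_iu_iP_0(u)\quad(1\le i\le\nu).$$
For $0\le\alpha\le\nu$, let $g_\alpha(x)=P_\alpha(\Sigma^{-1}F^{-1}(x)-\xi^0)$ on the complex ball of radius $\rho_1$ about $x_0$. By (3), at the data points in this ball,
$$|g_\alpha(x^j)|\le C\prod_i(1+|z^j_i|)^{-1}.\tag{10}$$
On the whole ball, the argument of $P_\alpha$ satisfies $|u_i|\le1/\sigma_i$. By (a), $|S_{\theta n_i}(u_i/2)|\le(e/\sigma_i)^{\theta n_i}=e^{\theta L}$. Since $\ell_\nu=o(L)$,
$$|g_\alpha|\le(L/\sigma_\nu)\,e^{L/16}\le e^{L/8}.$$

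Let $q_\alpha$ be the Taylor polynomial of $g_\alpha$ at $x_0$ of degree $L$. By (d),
$$|q_\alpha-g_\alpha|\le e^{-7L/8}\quad\text{for }|x-x_0|\le\rho_1/e.\tag{11}$$
Also by (d), and because $\max(1,y)^2\le e^{y^2}$ and $r\le\rho_1/4$, every $w\in\mathbb C^\nu$ satisfies
$$|q_\alpha(x_0+w)|^2\le(L+1)^2e^{L/4}\max(1,|w|/\rho_1)^{2L}\le e^{L/2}e^{|w|^2/16\varepsilon}.\tag{12}$$

(iv) *Lower estimate.* Put $h_\alpha=q_\alpha k_{x_0}$. We bound the right-hand side of (1) in three parts.

- By (2) and (12), $\delta\|h_\alpha\|^2\le Ce^{-L/2}$.
- By (8)–(11), the data within $\rho_1/e$ of $x_0$ contribute at most $C(\kappa+Ne^{-7L/4})/N_0$.
- The other data have $t_j^2\ge16L$, because $r\le\rho_1/11$. By (9) and (12), they contribute at most $CNe^{-L/2}/N_0$.

Since $N\le\kappa L^\nu$ and $\Lambda^2\le L^\nu$, it follows that $\|h_\alpha\|_*\le C/\Lambda$.

By construction, $h_0(x_0)=1$ and $h_i(x(z))=z_i+O(|z|^2)$ at $z=0$. Hence
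$$1=\Lambda\langle\Psi(0),T_\delta^{1/2}h_0\rangle,\qquad u_i=\Lambda\langle d\Psi(0)u,T_\delta^{1/2}h_i\rangle .$$
The Cauchy–Schwarz inequality gives assertion 2. ∎

## 6. Convergence of the learned probability measure

### 6.1. Prescribed parameters

**Theorem 2 (Convergence in total variation).** Under Hypothesis 2, $E\,d_{TV}(\widehat\mu_{L,r,s},\mu)\to0$.

*Proof.* For $\xi\in I$, put $\widehat q(\xi)=\widehat p(F(\Sigma\xi))\,|\det(dF(\Sigma\xi)\Sigma)|$. Then
$$d_{TV}(\widehat\mu_{L,r,s},\mu)=\int_I(p-\widehat q)_+\,d\xi .$$
By dominated convergence, it suffices to show that $(p-\widehat q)_+(\xi^0)\to0$ in probability for each $\xi^0$ as in Section 5.2.

We work on the event of Theorem 1. On this event, the matrix
$$[G]=d\Psi(0)^*d\Psi(0)/\|\Psi(0)\|^2$$
has its spectrum in a fixed interval $[c,C]$. Fix $a>0$ and consider the indices $j$ with $|z^j|\le as$. The error terms below are uniform over these indices.

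(i) *The map $\chi_j$ in the coordinates $z$.* With $[D_j]=dx(z^j)$, the chain rule gives
$$\widetilde\chi_j(z):=[D_j]^T\chi_j(x(z))=\frac{d\Psi(z^j)^*(\Psi(z)-\Psi(z^j))}{\|\Psi(z^j)\|^2}.$$
By Theorem 1 and Cauchy's estimates, this map is holomorphic and bounded by $C$ on a fixed ball. Its differential at $z^j$ is
$$[G_j]=[D_j]^T[M_j][D_j]=[G]+O(s).$$
The matrix $[U_j]=[D_j]^T[M_j]^{1/2}$ satisfies $[U_j][U_j]^T=[G_j]$ and is therefore bounded. By (d), the map
$$y\mapsto\chi_j^{-1}([M_j]^{1/2}y)=x\big(\widetilde\chi_j^{-1}([U_j]y)\big)\tag{13}$$
is holomorphic on a fixed ball $|y|\le c_1$. By (7), its values lie within $C/L$ of $x_0$.

(ii) *Truncation.* The Taylor polynomial of degree $L$ of (13) is $R_j([M_j]^{1/2}y)$. On $|y|\le c_1e^{-2}$, the two differ by at most $Ce^{-2L}$. The inverse coordinate map $x\mapsto z(x)$ has Lipschitz constant at most $CL/\sigma_\nu\le Ce^L$ on the complex ball of radius $\rho_1/2$ about $x_0$. Consequently,
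$$W_j(y)=z\big(R_j([M_j]^{1/2}y)\big)$$
is holomorphic and bounded by $C$ on $|y|\le c_1e^{-2}$. It satisfies $W_j(0)=z^j$. Its differential $[V_j]=dW_j(0)=[G_j]^{-1}[U_j]$ satisfies $[V_j][V_j]^T=[G_j]^{-1}$.

(iii) *Density at $x_0$.* By (d), the equation $W_j(y)=0$ has a real solution $y^j=-[V_j]^{-1}z^j+O(s^2)$. Thus
$$|y^j|^2=\langle[G]z^j,z^j\rangle+O(s^3),\qquad|\det dW_j(y^j)|=(\det[G])^{-1/2}(1+O(s)).$$
The point $y^j$ is a regular preimage of $x_0$. Keeping only these preimages in $\widehat p(x_0)$ gives
$$\widehat q(\xi^0)\ge(1-O(s))\int_{|u|\le a}\varphi_{[G]^{-1}}(u)\,\pi(du),\qquad\pi=\frac1{\kappa s^\nu}\sum_j\delta_{z^j/s},\tag{14}$$
where $\delta_u$ is the Dirac measure at $u$.

(iv) *Limit.* For each bounded Borel set $S$, the mean of $\pi(S)$ tends to $p(\xi^0)\,\mathrm{vol}(S)$, and its variance is $O(1/(\kappa s^\nu))\to0$. The Gaussian densities whose inverse covariance has spectrum in $[c,C]$ are uniformly bounded and equicontinuous. A finite partition of $\{|u|\le a\}$ into small cells therefore shows that their integrals against $\pi$ converge uniformly, in probability.

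Although $[G]$ depends on the data, the integral in (14) thus differs from $p(\xi^0)\int_{|u|\le a}\varphi_{[G]^{-1}}\,du$ by a term tending to $0$ in probability. The last integral tends to $1$ as $a\to\infty$, uniformly in $[G]$. ∎

### 6.2. Parameters selected from the data

**Definition 5 (Generator without parameters).** With the first $\lceil N/2\rceil$ points, construct the $N^3$ measures $\widehat\mu_{L,r,s}$ for which $L$, $1/r$ and $1/s$ belong to $\{1,\dots,N\}$. With the remaining points, select one of them by the minimum distance rule of Yatracos [11, Chapter 6]. Denote it by $\widehat\mu$.

The oracle inequality for this rule [11] gives
$$E\,d_{TV}(\widehat\mu,\mu)\le3\min_{L,r,s}E\,d_{TV}(\widehat\mu_{L,r,s},\mu)+C\sqrt{(\log N)/N}.\tag{15}$$

**Theorem 3 (A constant times $N_*$ realizations suffice).** Fix $\nu$, $B$ and $p$ as in Hypothesis 1, and let $\vartheta>0$. There is a constant $C$ such that, for every $F\in\mathcal F_B$, every $\Sigma$, and every $N\ge CN_*$,
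$$E\,d_{TV}(\widehat\mu,\mu)\le\vartheta .$$

*Proof.* It is enough to show that the risk tends to $0$ along every sequence with $N/N_*\to\infty$. Take
$$\Theta=\lceil(N/N_*)^{1/(3\nu)}\rceil,\qquad L=\lceil\Theta\ell_\nu\rceil,\qquad s=1/\Theta,\qquad r=1/\lceil11/\rho_1\rceil .$$
Since $\ell_\nu\le N_*$, this triple eventually belongs to the grid. We have $L/\ell_\nu\to\infty$ and $s\to0$. For the half-sample, $\kappa s^\nu\ge cN/(N_*\Theta^{2\nu})\to\infty$. Theorem 2 and (15) conclude the proof. ∎

The argument is local, so it also covers shapes that need several charts, such as an annulus cut into four sectors.

**Corollary 2 (Several pieces).** Theorem 3 holds for a finite mixture $\mu=\sum_\beta w_\beta\mu_\beta$ under the following conditions. The weights are fixed and positive. Each $\mu_\beta$ satisfies Hypothesis 1 with a map $F_\beta\in\mathcal F_B$, a fixed density $p_\beta$, and a common $\Sigma$. For a fixed measurable function $\omega$, positive almost everywhere on $I$,
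$$\mathrm{dist}(F_\beta(\Sigma\xi),\operatorname{supp}\mu_{\beta'})\ge\omega(\xi)\quad\text{for all }\xi\in I\text{ and }\beta'\ne\beta .$$

*Proof.* Work in piece $\beta$, at a point with $\omega(\xi^0)\ge11r$, and replace $\rho_1$ by $11r$. Sums involving $z^j$ are restricted to the data of this piece.

The other data enter the proof of Theorem 1 in two places. They add at most $CN\varepsilon^\nu\le CN_0$ to the second sum in (8), and they belong to the distant data in step (iv). Theorem 1 and the pointwise argument of Theorem 2 therefore hold, with $w_\beta p_\beta$ in place of $p$.

The pieces are mutually singular. Hence the upper limit of the risk of $\widehat\mu_{L,r,s}$ is at most $\sum_\beta w_\beta\int_{\{\omega<11r\}}p_\beta$. Apply (15) with a fixed $r$, and then let $r\to0$. ∎

**Remark 3 (Conditional statistics).** For any splitting $X=(Q,W)$, the total variation distance between the learned and true laws of $Q$ given $W$, averaged over the true law of $W$, is at most $2\,d_{TV}(\widehat\mu,\mu)$. Theorem 3 thus controls, on average in $W$, the conditional expectations of all bounded cost functions.

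## 7. Lower bound on the size of the initial dataset

**Theorem 4 (A constant times $N_*$ realizations are necessary).** Fix $\nu$, $B$ and $p$ as in Hypothesis 1, and let $0<\vartheta<1$. There is $c>0$ such that, for every $\Sigma$, every $1\le N\le cN_*$, and every estimator $\widetilde\mu$ taking values in the probability measures,
$$\sup_{F\in\mathcal F_B}E\,d_{TV}(\widetilde\mu,\mu)\ge1-\vartheta .$$
This holds even if $\widetilde\mu$ is allowed to use $\Sigma$ and $p$.

*Proof.* Put $\vartheta'=\vartheta/(2^{\nu+1}\|p\|_\infty)$. Choose $0<a\le1/(8\nu)$ such that $\nu a\log(12\nu/\vartheta')\le1/4$. A prime on a vector or on $\Sigma$ denotes its first $\nu-1$ coordinates.

(i) *A random model.* Let $\mathcal P$ be the space of polynomials in $\xi'$ of degree at most $d_i=\lfloor a\ell_\nu/\ell_i\rfloor$ in $\xi_i$. Its dimension $M$ satisfies $a^{\nu-1}N_*<M\le(1+\ell_\nu)^\nu$. For small $c$, we have $N<M$. Since $1/c\le N_*\le\ell_\nu^{\nu-1}$, we may also assume that $\sigma_\nu$ is as small as needed.

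Let $P\in\mathcal P$ have independent standard Gaussian coefficients in the monomial basis, and put
$$f(t')=\sigma_\nu^{1/2}P(\Sigma'^{-1}t'),\qquad F(t)=(t',\,t_\nu+f(t')).$$
On the complex polydisc $|t_i|\le4$,
$$E\sup|f|\le\sigma_\nu^{1/2}Me^{2\nu a\ell_\nu},$$
which tends to $0$ with $\sigma_\nu$. By Cauchy's estimates, $F\in\mathcal F_B$ with probability at least $1-\vartheta/4$.

(ii) *What the data leave undetermined.* Condition on the $\xi^j$ and on the values $P(\xi^{j\prime})$, which together determine the data. Since $N<M$, some $P_0\in\mathcal P$ with a unit coefficient vector vanishes at all the $\xi^{j\prime}$. The conditional law of $P(\xi')$ is Gaussian, with standard deviation at least $|P_0(\xi')|$.

Put $d=\sum_id_i\le\nu a\ell_\nu$. By Parseval's identity on the torus and (a), the maximum of $|P_0|$ on the real cube is at least $3^{-d}$. By (b), on a subset $\mathcal G$ of that cube of relative volume at least $1-\vartheta'$,
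$$|P_0|\ge(\vartheta'/12\nu)^d\ge e^{-\ell_\nu/4}.$$
For $\xi'\in\mathcal G$, the conditional standard deviation of $f(\Sigma'\xi')$ is therefore at least $e^{-1/4}\sigma_\nu^{3/4}$.

(iii) *Conclusion.* Let
$$S=\{x:\ \Sigma'^{-1}x'\in\mathcal G,\ |x_\nu-f(x')|\le\sigma_\nu\}.$$
Then $\mu(S)\ge1-\vartheta/2$. Each fixed $x$ belongs to $S$ with conditional probability at most $C\sigma_\nu^{1/4}$. By Fubini's theorem, $E\,\widetilde\mu(S)\le\vartheta/4$. The risk averaged over $F$ is thus at least $1-3\vartheta/4$, and removing the event $F\notin\mathcal F_B$ costs at most $\vartheta/4$. ∎

**Remark 4 (Comparison with the original PLoM measure).** Let $X=(\Xi_1,\Xi_1^2+\sigma\Xi_2)$, with $\Xi$ uniform on the square. Theorem 3 applies as soon as $N/\log(e/\sigma)\to\infty$.

Consider instead the invariant measure of [2], with both principal components retained. By [2, Section 6.3], its $j$th column is, in normalized coordinates, a mixture of isotropic Gaussian laws with variance $\widehat s^{\,2}[G_m]_{jj}$. Here $\widehat s$ has order $N^{-1/6}$. The projector $[G_m]$ fixes the constant vector, so $[G_m]_{jj}\ge1/N$.

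As $N\to\infty$, the empirical covariance stays bounded below with probability tending to $1$. The mixture then gives mass at most $C\sigma N^{2/3}$ to the support of $\mu$. For every reduced order, its total variation error therefore tends to $1$ when $N\to\infty$ and $N=o(\sigma^{-3/2})$.

## 8. Conclusions

For the analytic models of Hypothesis 1, the dataset size needed for a given accuracy in total variation has exact order $N_*$. This is at most $\log^{\nu-1}(e/\sigma_\nu)$, however the scales are distributed. In this precise sense, highly concentrated measures can be learned from small datasets. The reduced-order diffusion-maps basis contains the required information, which the generator extracts by using the basis as a system of local coordinates.

The constants depend on $\nu$, and no rate in $N/N_*$ has been proven. The operation count of Remark 2 assumes exact arithmetic and prescribed parameters. The threshold $\delta$ is very small, and the effect of finite precision has not been studied.

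## References

[1] C. Soize, R. Ghanem, Data-driven probability concentration and sampling on manifold, J. Comput. Phys. 321 (2016).

[2] C. Soize, R. Ghanem, Probabilistic learning on manifolds, arXiv:2002.12653.

[3] C. Soize, R. Ghanem, Probabilistic learning on manifolds (PLoM) with partition, arXiv:2102.10894.

[4] C. Soize, R. Ghanem, Transient anisotropic kernel for probabilistic learning on manifolds, arXiv:2407.21435.

[5] D. G. Giovanis, N. Evangelou, I. G. Kevrekidis, R. G. Ghanem, Enabling probabilistic learning on manifolds through double diffusion maps, arXiv:2506.02254.

[6] R. R. Coifman, S. Lafon, Diffusion maps, Appl. Comput. Harmon. Anal. 21 (2006).

[7] C. Berenfeld, P. Rosa, J. Rousseau, Estimating a density near an unknown manifold: a Bayesian nonparametric approach, arXiv:2205.15717.

[8] E. Aamari, C. Levrard, Nonasymptotic rates for manifold, tangent space and curvature estimation, Ann. Statist. 47 (2019).

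[9] V. Divol, Measure estimation on manifolds: an optimal transport approach, Probab. Theory Related Fields 183 (2022).

[10] A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959).

[11] L. Devroye, G. Lugosi, Combinatorial Methods in Density Estimation, Springer, 2001.

[12] P. Vincent, Y. Bengio, Manifold Parzen windows, Adv. Neural Inf. Process. Syst. 15 (2002).

[13] E. Pauwels, F. Bach, J.-P. Vert, Relating leverage scores and density using regularized Christoffel functions, Adv. Neural Inf. Process. Syst. 31 (2018).

[14] E. Pauwels, M. Putinar, J.-B. Lasserre, Data analysis from empirical moments and the Christoffel function, arXiv:1810.08480.

[15] P. W. Jones, M. Maggioni, R. Schul, Manifold parametrizations by eigenfunctions of the Laplacian and heat kernels, Proc. Natl. Acad. Sci. USA 105 (2008).

[16] J. M. Bardsley, A. Solonen, H. Haario, M. Laine, Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems, SIAM J. Sci. Comput. 36 (2014).

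[17] I. Steinwart, D. Hush, C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, IEEE Trans. Inform. Theory 52 (2006).

[18] Yu. A. Brudnyi, M. I. Ganzburg, On an extremal problem for polynomials in n variables, Math. USSR Izv. 7 (1973).

[19] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996, Chapters 12–13.
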